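# Asymptotically sharp lower bounds for the image of a matrix under restricted isometry, with application to completely perturbed recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantee for completely perturbed nuclear norm minimization rests on a lower bound for $\|\mathcal A(X)\|_2$, valid when the tail of $X$ satisfies $t_r+s_r<1/\kappa$, where $\kappa=\sqrt{(1+\delta_r)/(1-\delta_r)}$. This paper determines how far that bound can be improved. For every real matrix $X$ and every order $k\ge2$, we give a variational formula, in the singular values of $X$, for the least value of $\|\mathcal A(X)\|_2$ over all operators with $\delta_k\le\delta$ and any number of measurements. The formula is exact up to replacing $\delta$ by $\frac{k+1}{k-1}\delta$. In particular, a convex program gives, within this factor, the smallest restricted isometry constant of an operator that annihilates a prescribed matrix. We also show that the best threshold for $t_r+s_r$ tends to $1/(\kappa-\kappa^{-1})$ as $r\to\infty$, and we identify the least total noise level that the restricted perturbation bounds permit.

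**Key words.** Compressed sensing; low-rank matrices; restricted isometry property; perturbation of measurement operator; sharp bounds.

## 1 Introduction

Low-rank matrix recovery aims to reconstruct an approximately low-rank matrix $X\in\mathbb R^{n_1\times n_2}$ from
$$y=\mathcal A(X),\tag{1.1}$$
where $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is linear. In the completely perturbed model, only $\hat y=y+z$ and $\hat{\mathcal A}=\mathcal A+\mathcal E$ are available, and one solves
$$\min_Z\|Z\|_*\quad\text{s.t.}\quad\|\hat{\mathcal A}(Z)-\hat y\|_2\le\epsilon'.\tag{1.2}$$
Herman and Strohmer [2] analyzed this model for sparse vectors, and Huang, Wang, Zhang and Wang [1] for matrices. The analysis uses the following notion.

**Definition 1.1.** ([3]) *The restricted isometry constant (RIC) $\delta_k(\mathcal A)$ is the least $\delta\ge0$ such that*
$$(1-\delta)\|Z\|_F^2\le\|\mathcal A(Z)\|_2^2\le(1+\delta)\|Z\|_F^2\quad\text{whenever }\operatorname{rank}Z\le k.\tag{1.3}$$

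In [1] [2], the total noise $\epsilon'$ is a multiple of $\|y\|_2$ large enough to make $X$ feasible. Such a choice requires a lower bound on $\|\mathcal A(X)\|_2$ for a matrix of arbitrary rank. Let $X_{[r]}$ be a best rank-$r$ approximation of $X\neq0$, put $X_{[r]^c}=X-X_{[r]}$, and write
$$t_r=\frac{\|X_{[r]^c}\|_F}{\|X_{[r]}\|_F},\qquad s_r=\frac{\|X_{[r]^c}\|_*}{\sqrt r\,\|X_{[r]}\|_F},\qquad\kappa=\sqrt{\frac{1+\delta}{1-\delta}}.$$
For $\delta_r(\mathcal A)\le\delta<1$, Lemma 3.3 of [1] gives
$$\|\mathcal A(X)\|_2\ge\sqrt{1-\delta}\,[1-\kappa(t_r+s_r)]\,\|X_{[r]}\|_F.\tag{1.4}$$
Accordingly, both main theorems of [1] assume
$$t_r+s_r<1/\kappa.\tag{1.5}$$

Several sharp results on the RIC are known. Davies and Gribonval [4] built examples from tight frames with a prescribed null vector. Cai and Zhang [5] [6] and Zhang and Li [7] obtained the recovery thresholds $\delta_{tr}<\sqrt{(t-1)/t}$ for $t\ge4/3$ and $\delta_{tr}<t/(4-t)$ for $t<4/3$. R. Y. Zhang [8] recently proved the same thresholds for the rank-restricted matrix LASSO. Oymak, Mohan, Fazel and Hassibi [9] showed how to transfer such guarantees from vectors to matrices.

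However, these thresholds concern the worst matrix in a cone. They do not say whether a given $X$ can lie in the null space of $\mathcal A$, or how small its image can be. That is the question behind (1.4) and (1.5), and to our knowledge it has not been answered for general singular values.

The contributions of this work are as follows. First, we answer the question for every $X$ and every order $k\ge2$, up to a factor $\frac{k+1}{k-1}$ in $\delta$. Secondly, we find the best right-hand side of (1.5) as $r\to\infty$, with an explicit extremal example. Finally, we determine the least valid total noise in terms of the restricted perturbation bounds.

Section 2 introduces the notation and states the results. Section 3 contains the lemmas and proofs, and Section 4 concludes.

## 2 Notations and the main results

All matrices are real, $n=n_1\le n_2$, and $\sigma\in\mathbb R^n$ is the vector of singular values of $X$ in decreasing order. For symmetric $G$ we write $G[x]=x^\top Gx$. As in [1], $\|\mathcal E\|_{op}^{(k)}$ is the maximum of $\|\mathcal E(Z)\|_2$ over matrices of rank at most $k$ with $\|Z\|_F=1$. The quantity of interest is
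$$\mu_k(X,\delta)=\min\{\|\mathcal A(X)\|_2^2:\ \delta_k(\mathcal A)\le\delta\},\tag{2.6}$$
where $m$ is unrestricted. The minimum exists because the positive semidefinite quadratic forms satisfying (1.3) form a compact set.

Call a triple $(a,b,v)\in\mathbb R^n\times\mathbb R^n\times(0,\infty)^n$ *$k$-admissible* if
$$\sum_i\frac{a_i^2}{a_i^2+v_i}\le k,\qquad\sum_i\frac{b_i^2}{b_i^2+v_i}\le k.\tag{2.7}$$
For $\delta>0$ put
$$J_\delta(a,b,v)=(1-\delta)\sum_i(a_i^2+v_i)-(1+\delta)\sum_i(b_i^2+v_i).$$
With suprema taken over $k$-admissible triples, define
$$\Phi_k(\sigma,\delta)=\max\Big\{0,\ \sup\{J_\delta(a,b,v):\ a\cosh\varphi+b\sinh\varphi=\sigma\text{ for some }\varphi\in\mathbb R\}\Big\},\tag{2.8}$$
$$\Delta_k(\sigma)=\sup\left\{\frac{\|a\|_2^2-\|b\|_2^2}{\|a\|_2^2+\|b\|_2^2+2\sum_iv_i}:\ a+b=\sigma\right\}.\tag{2.9}$$

**Theorem 2.1.** *Let $2\le k\le n$, $0<\delta<1$ and $\bar\delta=\frac{k+1}{k-1}\delta$. Every nonzero $X\in\mathbb R^{n_1\times n_2}$ satisfies*
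$$\Phi_k(\sigma,\bar\delta)\le\mu_k(X,\delta)\le\Phi_k(\sigma,\delta).\tag{2.10}$$
*In particular, if $\delta\ge\Delta_k(\sigma)$, then some operator with $\delta_k(\mathcal A)\le\delta$ annihilates $X$. If $\delta<\frac{k-1}{k+1}\Delta_k(\sigma)$, then none does.*

**Remark 2.2.** The factor between the two sides depends only on $k$. Hence, for any set of nonzero matrices, the RIC threshold that excludes the whole set from the null space equals the infimum of $\Delta_k$ over that set, within the factor $\frac{k+1}{k-1}$. The thresholds in [5] [6] [7] concern the set $\|X_{[r]^c}\|_*\le\|X_{[r]}\|_*$.

**Remark 2.3.** Put $P_i=a_i^2+v_i$ and $Q_i=b_i^2+v_i$. When $a+b=\sigma$, the constraints in (2.9) become
$$P_i-Q_i=\sigma_i(a_i-b_i),\qquad P_i>a_i^2,\qquad\sum_i a_i^2/P_i\le k,\qquad\sum_i b_i^2/Q_i\le k.$$
They define a convex set, and the objective is $\sum_i(P_i-Q_i)/\sum_i(P_i+Q_i)$. Thus (2.9) is a linear-fractional second-order cone program with $O(n)$ variables.

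The next theorem treats the quantities in (1.5). Set
$$\Theta(\delta)=\frac{\sqrt{1-\delta^2}}{2\delta}=\frac1{\kappa-\kappa^{-1}}.$$

**Theorem 2.4.** *Let $r\ge2$, $0<\delta<1$ and $\bar\delta=\frac{r+1}{r-1}\delta$.*

*(a) Suppose that $\bar\delta<1$, $r\le n$, $\delta_r(\mathcal A)\le\delta$ and $X\ne0$. Then*
$$\|\mathcal A(X)\|_2\ge\frac{\bar\delta^2\,\Gamma}{\sqrt{1+\delta}}\|X_{[r]}\|_F,\qquad\Gamma=\Theta(\bar\delta)^2-s_r^2-\frac{3+\bar\delta^2}{2+2\bar\delta^2}\,t_r^2.\tag{2.11}$$
*Moreover, $\Gamma>0$ whenever $t_r+s_r<\Theta(\bar\delta)$.*

*(b) For every $\eta>0$ and all sufficiently large $n$, there are $X\ne0$ and $\mathcal A$ such that*
$$\delta_r(\mathcal A)\le\delta,\qquad t_r+s_r<\Theta(\delta)+\eta,\qquad\mathcal A(X)=0.$$

**Remark 2.5.** The best dimension-free threshold in (1.5) that guarantees $\mathcal A(X)\ne0$ therefore tends to $\Theta(\delta)$ as $r\to\infty$. This limit exceeds $1/\kappa$ by the factor $(1+\delta)/(2\delta)$. At $\delta=1/3$, for example, it is $\sqrt2$ in place of $1/\sqrt2$. The standard restricted orthogonality argument gives the threshold $(1-\delta)/(2\delta)$ for even $r$, which is smaller than $\Theta(\delta)$ by the factor $\kappa$. For a fixed $r$, these older bounds can be better than part (a), because of the passage from $\delta$ to $\bar\delta$.

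Let $\|X\|_{(k)}$ denote the spectral $k$-support norm, the matrix version of the norm in [10]. Its unit ball is the convex hull of the matrices of rank at most $k$ and Frobenius norm at most one.

**Corollary 2.6.** *Under the assumptions of Theorem 2.1, fix $\epsilon>0$ and $\epsilon_y\ge0$. Consider all $(\mathcal A,\mathcal E,z)$ with*
$$\delta_k(\mathcal A)\le\delta,\qquad\|\mathcal E\|_{op}^{(k)}\le\epsilon\|\mathcal A\|_{op}^{(k)},\qquad\|z\|_2\le\epsilon_y\|y\|_2.$$
*The least $c$ for which $\epsilon'=c\|y\|_2$ always makes $X$ feasible in (1.2) is*
$$c=\frac{\epsilon\sqrt{1+\delta}\,\|X\|_{(k)}}{\sqrt{\mu_k(X,\delta)}}+\epsilon_y,\tag{2.12}$$
*where $\mu_k$ obeys (2.10). No finite $c$ works if $\mu_k(X,\delta)=0$, and in particular if $\delta\ge\Delta_k(\sigma)$.*

**Remark 2.7.** Take $k=r$. Lemma 3.2 of [1] gives $\|\mathcal E(X)\|_2\le\|\mathcal E\|_{op}^{(r)}(1+t_r+s_r)\|X_{[r]}\|_F$. So, when $\bar\delta<1$ and $\Gamma>0$, an explicit valid level is
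$$\epsilon'=\left[\frac{\epsilon(1+\delta)(1+t_r+s_r)}{\bar\delta^2\,\Gamma}+\epsilon_y\right]\|y\|_2.$$
In [1], condition (1.5) and the formula for the total noise serve only to make $X$ feasible, so they can be replaced by these conditions and this level. Unlike the level in [1], neither this one nor (2.12) uses the unrestricted norms of $\mathcal A$ and $\mathcal E$.

**Remark 2.8.** Theorems 2.1 and 2.4 also hold in the sparse vector setting of [2]. The lower bounds use only matrices that are diagonal in the singular bases of $X$, and the examples can be restricted to those matrices.

## 3 The proof of main results

Throughout, $\ell=1-\delta$ and $L=1+\delta$. Let $\mathcal S_k=\{\theta\in[0,1]^n:\sum_i\theta_i\le k\}$. The pairs $(a,b)$ in (2.8) are parametrized by $\varphi\in\mathbb R$ and $u=a\sinh\varphi+b\cosh\varphi\in\mathbb R^n$:
$$a=\sigma\cosh\varphi-u\sinh\varphi,\qquad b=-\sigma\sinh\varphi+u\cosh\varphi.\tag{3.13}$$
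For every symmetric $G$ we then have
$$G[a]-G[b]=G[\sigma]-G[u].\tag{3.14}$$

We first record two classical facts.

**Lemma 3.1.** *(a) ([11]) A vector in $[0,1]^N$ whose entries sum to an integer $j$ is the diagonal of a real orthogonal projection $P$ of rank $j$.*

*(b) ([12]) For such a $P$, there is a random vector $\xi\in\{0,1\}^N$ with exactly $j$ ones, mean $(P_{ii})_i$ and covariance $\operatorname{diag}(P_{ii})-P\circ P$. Here $\circ$ is the entrywise product.*

The next lemma passes from exact sparsity to the fractional sparsity in (2.7). It is related to Oliveira's transfer principle [13], which uses sampling with replacement and a weighted $l_1$-norm.

**Lemma 3.2.** *Let $k\ge2$, and let $H$ be symmetric with $H[x]\ge0$ for all $k$-sparse $x$. If $v_i>0$ and $\sum_ia_i^2/(a_i^2+v_i)\le k$, then*
$$\sum_{i\ne j}H_{ij}a_ia_j\ge-\frac k{k-1}\sum_iH_{ii}(a_i^2+v_i).$$

**Proof of the lemma 3.2.** By adding a small multiple of the identity and passing to the limit, we may assume $H_{ii}>0$. The substitution $(a_i,v_i)\mapsto(\sqrt{H_{ii}}a_i,H_{ii}v_i)$ then reduces the claim to $H_{ii}=1$. Now $W=I-H$ has zero diagonal, and $W[x]\le\|x\|_2^2$ for $k$-sparse $x$. Define
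$$\mathcal K=\{(\sqrt{\theta_i}\,c_i)_i:\ \theta\in\mathcal S_k,\ \|c\|_2\le1\},\qquad\Lambda=\max_{w\in\mathcal K}W[w]\ge0.$$
Since $a/(\sum_i(a_i^2+v_i))^{1/2}\in\mathcal K$, it suffices to show $\Lambda\le k/(k-1)$.

Let $w$ be a maximizer. After changing the signs of coordinates, $w\ge0$. If $w$ is $k$-sparse, then $\Lambda\le1$. Otherwise choose $\tau>0$ so that the numbers $\theta_i=\min\{1,w_i/\tau\}$ sum to $k$.

For $w_i>0$, the number $\theta_i$ minimizes $w_i^2/\vartheta+\tau^2\vartheta$ over $0<\vartheta\le1$. Summing, and comparing with a representation of $w$ as an element of $\mathcal K$, gives the second inequality in
$$k\tau^2\le\sum_{w_i>0}\frac{w_i^2}{\theta_i}\le1.\tag{3.15}$$
The first follows from $w_i\ge\tau\theta_i$.

Let $S=\{i:0<w_i<\tau\}$, and let $\theta_S$ equal $\theta$ on $S$ and zero elsewhere. The set $S$ is nonempty, and $j=\sum_{i\in S}\theta_i$ is a positive integer. Suppose that $h$ is small, is supported on $S$ and has zero sum. Replacing $(w,\theta)$ by $(w\pm h,\theta\pm h/\tau)$ does not change the sum in (3.15), so $w\pm h\in\mathcal K$. By maximality and homogeneity,
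$$W[h]\le0\quad\text{for all }h\text{ supported on }S\text{ with zero sum}.\tag{3.16}$$

Take $P$ and $\xi$ from Lemma 3.1 for the vector $\theta_S$. Both are supported on $S$. The matrix $M=P\circ P-\theta_S\theta_S^\top/j$ has zero row sums. It is positive semidefinite, because
$$(P\circ P)[c]=\|P\operatorname{diag}(c)P\|_F^2\ge\frac{(\operatorname{tr}P\operatorname{diag}(c)P)^2}j=\frac{\langle\theta_S,c\rangle^2}j.$$
So (3.16) gives $\langle W,M\rangle\le0$. Also $\theta_S/\sqrt j\in\mathcal K$, and therefore $\langle W,P\circ P\rangle\le\Lambda$.

The random vector $x=w+\tau(\xi-\theta_S)$ is $k$-sparse, and $\|x\|_2^2$ equals the sum in (3.15). As $W$ has zero diagonal,
$$1\ge\mathbb E\,W[x]=\Lambda-\tau^2\langle W,P\circ P\rangle\ge\Lambda(1-\tau^2)\ge\Lambda(1-1/k).\qquad\square$$

The following inequality compares two vectors whose variance terms cancel. This idea comes from Cai and Zhang [6], who use the same random sparse tail in both vectors. Here only the variances have to agree.

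**Lemma 3.3.** *Let $k\ge2$, $\bar\delta=\frac{k+1}{k-1}\delta$, and suppose that $\ell\|x\|_2^2\le G[x]\le L\|x\|_2^2$ for all $k$-sparse $x$. Then every $k$-admissible triple satisfies $G[a]-G[b]\ge J_{\bar\delta}(a,b,v)$.*

**Proof of the lemma 3.3.** Apply Lemma 3.2 to $G-\ell I$. Since $G_{ii}-\ell\le2\delta$,
$$G[a]+\sum_iG_{ii}v_i\ge\sum_i\Big(\ell-\frac{G_{ii}-\ell}{k-1}\Big)(a_i^2+v_i)\ge(1-\bar\delta)\sum_i(a_i^2+v_i).$$
In the same way, $LI-G$ gives $G[b]+\sum_iG_{ii}v_i\le(1+\bar\delta)\sum_i(b_i^2+v_i)$. Subtract the two inequalities. $\square$

All our examples are assembled as follows.

**Lemma 3.4.** *Let $0<\delta<1$ and $D=\operatorname{diag}(d_i)$ with $\ell\le d_i\le L$. Suppose that $f,g\in\mathbb R^n$ satisfy, for all $\theta\in\mathcal S_k$ and $c\in[0,\infty)^n$,*
$$\Big(\sum_i|f_i|\sqrt{\theta_i}\,c_i\Big)^2\le\sum_i(d_i-\ell)c_i^2,\qquad\Big(\sum_i|g_i|\sqrt{\theta_i}\,c_i\Big)^2\le\sum_i(L-d_i)c_i^2.\tag{3.17}$$
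*If $G\succeq0$ and $D-ff^\top\preceq G\preceq D+gg^\top$, then there is an operator with $\delta_k(\mathcal A)\le\delta$ and $\|\mathcal A(X)\|_2^2=G[\sigma]$.*

**Proof of the lemma 3.4.** Work in singular bases of $X$. For a matrix $Z$ with rows $Z_i$ and diagonal $x=(Z_{ii})_i$, put
$$\mathcal A(Z)=\big(G^{1/2}x,\ (\sqrt{d_i}\,Z_{ij})_{i\ne j}\big).$$
Then $\|\mathcal A(X)\|_2^2=G[\sigma]$, and
$$-\langle f,x\rangle^2\le\|\mathcal A(Z)\|_2^2-\sum_id_i\|Z_i\|_2^2\le\langle g,x\rangle^2.$$
Let $Z$ have rank at most $k$, and let $P$ be the orthogonal projection onto its row space. Then $|x_i|\le\sqrt{P_{ii}}\,\|Z_i\|_2$ and $(P_{ii})_{i\le n}\in\mathcal S_k$. Hence (3.17) with $c_i=\|Z_i\|_2$ gives (1.3). $\square$

**Lemma 3.5.** *Let $\sigma\ne0$. Then $\Delta_k(\sigma)>0$, the function $\Phi_k(\sigma,\cdot)$ is continuous on $(0,\infty)$, and $\Phi_k(\sigma,\delta)>0$ if and only if $\delta<\Delta_k(\sigma)$.*

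**Proof of the lemma 3.5.** Taking $a=\sigma$, $b=0$ and $v$ large shows $\Delta_k(\sigma)>0$. By (3.14) with $G=I$, we have $\Phi_k(\sigma,\delta)\le\|\sigma\|_2^2$. As a finite supremum of affine functions of $\delta$, it is convex and hence continuous.

The inequality $\delta<\Delta_k(\sigma)$ means that $J_\delta(a,b,v)>0$ for some admissible triple with $a+b=\sigma$. Given such a triple,
$$(a/\cosh\varphi,\ b/\sinh\varphi,\ v/\sinh^2\varphi)$$
is admissible in (2.8) and has $J_\delta>0$ for large $\varphi$. Conversely, suppose that $(a,b,v)$ has $J_\delta>0$ in (2.8). Then $(a\cosh\varphi,\ b\sinh\varphi,\ v\cosh^2\varphi)$ is admissible in (2.9), and its value of $J_\delta$ is at least $J_\delta(a,b,v)\cosh^2\varphi>0$. $\square$

We now prove the main results.

**Proof of the theorem 2.1.** The last two assertions follow from (2.10) and Lemma 3.5.

For the lower bound, write $X=U\operatorname{diag}(\sigma)V^\top$. As in [9], define $G\succeq0$ by
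$$G[x]=\|\mathcal A(U\operatorname{diag}(x)V^\top)\|_2^2.\tag{3.18}$$
If $\delta_k(\mathcal A)\le\delta$, then (3.14) and Lemma 3.3 give
$$\|\mathcal A(X)\|_2^2=G[\sigma]\ge G[a]-G[b]\ge J_{\bar\delta}(a,b,v)$$
for every triple in (2.8). This proves the lower bound.

For the upper bound, we build an operator from the optimality conditions of (2.8). Assume first that $\Phi_k(\sigma,\delta)>0$.

*Step 1: a maximizer.* For $0<\varepsilon\le\delta$, maximize
$$J_\delta(a,b,v)+\varepsilon\sum_i\log v_i$$
over $(\varphi,u,v)$ subject to (2.7), with $a,b$ given by (3.13). For small $\varepsilon$, some feasible point has a value $c_0>0$. At every point with value at least $c_0$, the inequality $\log v_i\le v_i$ gives
$$c_0+\delta\Big(\|a\|_2^2+\|b\|_2^2+\sum_iv_i\Big)\le\|a\|_2^2-\|b\|_2^2=\|\sigma\|_2^2-\|u\|_2^2.$$
So $a,b,u,v$ are bounded on this set, and the logarithms keep each $v_i$ away from zero. Since $\langle a+b,a-b\rangle\ge c_0$, both vectors $a\pm b=e^{\mp\varphi}(\sigma\pm u)$ stay away from zero, which bounds $\varphi$. A maximizer therefore exists.

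*Step 2: optimality conditions.* In the direction that increases every $v_i$, each active constraint in (2.7) has a strictly negative derivative. Thus the Mangasarian–Fromovitz condition holds, and the Karush–Kuhn–Tucker theorem [14, Chapter 12] supplies multipliers $\lambda,\lambda'\ge0$. The Lagrangian
$$\mathcal L=J_\delta+\varepsilon\sum_i\log v_i-\lambda\Big(\sum_i\frac{a_i^2}{a_i^2+v_i}-k\Big)-\lambda'\Big(\sum_i\frac{b_i^2}{b_i^2+v_i}-k\Big)$$
is stationary in $(\varphi,u,v)$ at the maximizer, and its last two terms vanish there.

The gradients of $\mathcal L$ with respect to $a$ and $b$ are $2\alpha$ and $-2\beta$, where
$$\alpha_i=\ell a_i-\frac{\lambda a_iv_i}{(a_i^2+v_i)^2},\qquad\beta_i=Lb_i+\frac{\lambda'b_iv_i}{(b_i^2+v_i)^2}.$$
Put
$$p_i=\frac{\lambda a_i^2}{(a_i^2+v_i)^2},\qquad q_i=\frac{\lambda'b_i^2}{(b_i^2+v_i)^2},\qquad e_i=\frac\varepsilon{v_i}.$$
Since $\partial_\varphi a=-b$ and $\partial_\varphi b=-a$, stationarity in $v$, $\varphi$ and $u$ reads
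$$p_i+q_i+e_i=2\delta,\qquad\langle\alpha,b\rangle=\langle\beta,a\rangle,\qquad\alpha\sinh\varphi+\beta\cosh\varphi=0.\tag{3.19}$$

*Step 3: the construction.* Let $F=\lambda k+\sum_ie_ia_i^2$, which is positive because $a\ne0$. Define
$$d_i=\ell+p_i+e_i=L-q_i,\qquad f_i=\frac1{\sqrt F}\Big(e_ia_i+\frac{\lambda a_i}{a_i^2+v_i}\Big),\qquad g_i=\sqrt{\frac{\lambda'}k}\,\frac{b_i}{b_i^2+v_i}.$$
For $\theta\in\mathcal S_k$ and $c\ge0$, the Cauchy–Schwarz inequality gives
$$\sqrt F\sum_i|f_i|\sqrt{\theta_i}\,c_i\le\sum_i(\sqrt{e_i}|a_i|)(\sqrt{e_i}\,c_i)+\sum_i\sqrt{\lambda\theta_i}\,(\sqrt{p_i}\,c_i)\le\sqrt F\Big(\sum_i(e_i+p_i)c_i^2\Big)^{1/2}.$$
This is the first half of (3.17). The second half follows in the same way from $|g_i|=\sqrt{q_i/k}$.

Complementary slackness gives $\langle f,a\rangle=\sqrt F$ and $\langle g,b\rangle=\sqrt{\lambda'k}$. Substituting, we obtain
$$\alpha=(D-ff^\top)a,\qquad\beta=(D+gg^\top)b.$$
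Let $T$ be the $n\times2$ matrix with columns $f,g$. The middle equation of (3.19) now says that $T^\top a$ and $T^\top b$ are orthogonal. Let $\Pi$ be the orthogonal projection of $\mathbb R^2$ onto the span of $T^\top b$, and set
$$G=D-ff^\top+T\Pi T^\top.$$
Since $0\preceq T\Pi T^\top\preceq ff^\top+gg^\top$, we have $D-ff^\top\preceq G\preceq D+gg^\top$. Moreover, $Ga=\alpha$ and $Gb=\beta$, so the last equation of (3.19) gives $Gu=0$. By (3.14) and the first equation of (3.19),
$$G[\sigma]=\langle\alpha,a\rangle-\langle\beta,b\rangle=\ell\|a\|_2^2-L\|b\|_2^2-\sum_i(p_i+q_i)v_i=J_\delta(a,b,v)+n\varepsilon.\tag{3.20}$$

*Step 4: $G$ is positive semidefinite.* The form $G$ is positive definite on $f^\perp$. If $u\ne0$, then $Gu=0$ forces $u\notin f^\perp$. Hence $\mathbb R^n=f^\perp+\mathbb Ru$, and $G\succeq0$.

Suppose that $u=0$. Pairing the last equation of (3.19) with $\sigma$ yields
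$$\sinh\varphi\cosh\varphi\sum_i\sigma_i^2\Big(2\delta+\frac{\lambda v_i}{(a_i^2+v_i)^2}+\frac{\lambda'v_i}{(b_i^2+v_i)^2}\Big)=0.$$
Thus $\varphi=0$, $a=\sigma$ and $b=0$. It follows that $\lambda'=0$, $G=LI-ff^\top$ and $\alpha=L\sigma-\sqrt Ff$.

At most one constraint is active, and if so its gradient is nonzero. The second-order necessary condition [14, Theorem 12.5] therefore applies: $\mathcal L$ has nonpositive second derivative in every direction tangent to the active constraint. Keep $v$ fixed and move along the line $(\varphi,u)=\omega(1,\sqrt Ff/L)$. Then
$$a=\sigma+\omega^2\Big(\frac\sigma2-\frac{\sqrt Ff}L\Big)+O(\omega^4),\qquad b=-\frac{\omega\alpha}L+O(\omega^3).$$
This direction is tangent, since $a$ has no first-order change. The coefficient of $\omega^2$ in $\mathcal L$ is
$$\Big\langle\alpha,\sigma-\frac{2\sqrt Ff}L\Big\rangle-\frac{\|\alpha\|_2^2}L=F\Big(\frac{\|f\|_2^2}L-1\Big).$$
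Hence $\|f\|_2^2\le L$, and again $G\succeq0$.

*Step 5: conclusion.* Lemma 3.4 and (3.20) give $\mu_k(X,\delta)\le\Phi_k(\sigma,\delta)+n\varepsilon$. Letting $\varepsilon\to0$ proves the upper bound when $\Phi_k(\sigma,\delta)>0$.

If $\Phi_k(\sigma,\delta)=0$, then $\delta\ge\Delta_k(\sigma)$. For $0<\delta'<\Delta_k(\sigma)$, the case just proved gives
$$\mu_k(X,\delta)\le\mu_k(X,\delta')\le\Phi_k(\sigma,\delta').$$
By Lemma 3.5, the right side tends to zero as $\delta'\uparrow\Delta_k(\sigma)$. $\square$

**Proof of the theorem 2.4.** (a) Write $\sigma=h+w$, where $h$ consists of the first $r$ entries. Put $\bar\ell=1-\bar\delta$, $\bar L=1+\bar\delta$ and $R=\bar L^2+\bar\ell^2$. Choose
$$a=\frac{\bar L^2}{4\bar\delta}h+\frac{\bar\ell}2w,\qquad b=-\frac{\bar\ell^2}{4\bar\delta}h+\frac{\bar L}2w,\qquad v_i=\Big(\frac{\bar L\bar\ell}{4\bar\delta}\Big)^2h_i^2+\frac{R\|w\|_1}{4r}w_i.$$
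Where $\sigma_i=0$, take $v_i>0$ and let it tend to zero at the end.

The first $r$ coordinates contribute at most $r\bar L^2/R$ and $r\bar\ell^2/R$ to the two sums in (2.7). Bounding the remaining terms by $a_i^2/v_i$ and $b_i^2/v_i$ shows that they contribute at most $r\bar\ell^2/R$ and $r\bar L^2/R$. So the triple is $r$-admissible. Direct calculation gives
$$a+b=\sigma,\qquad a-b=\frac{1+3\bar\delta^2}{2\bar\delta}h-\bar\delta\sigma,$$
$$J_{\bar\delta}(a,b,v)=\frac{R\bar L\bar\ell}{8\bar\delta}\|h\|_2^2-\frac{\bar L^3-\bar\ell^3}4\|w\|_2^2-\frac{\bar\delta R}{2r}\|w\|_1^2=\bar\delta(1+\bar\delta^2)\,\Gamma\,\|h\|_2^2.$$
With $G$ as in (3.18), Lemma 3.3 and the Cauchy–Schwarz inequality yield
$$\bar\delta(1+\bar\delta^2)\,\Gamma\,\|h\|_2^2\le\sigma^\top G(a-b)\le\frac{1+3\bar\delta^2}{2\bar\delta}\sqrt{1+\delta}\,\|h\|_2\|\mathcal A(X)\|_2.$$
Since $1+3\bar\delta^2\le2(1+\bar\delta^2)$, this proves (2.11), which is trivial if $\Gamma\le0$.

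Now let $t_r+s_r<\Theta(\bar\delta)$ and put $\nu=(1-\bar\delta^2)/(2+2\bar\delta^2)$. Then
$$\Gamma=\Theta(\bar\delta)^2-s_r^2-(1+\nu)t_r^2,\qquad0<\nu\le\min\{1/2,\Theta(\bar\delta)^2\}.$$
If $\nu t_r\le2s_r$, then $s_r^2+(1+\nu)t_r^2\le(t_r+s_r)^2$, so $\Gamma>0$. Otherwise we use $t_r^2\le s_r$, which follows from $\|w\|_\infty\le\|h\|_2/\sqrt r$. It gives $s_r<t_r<\nu/2$. Hence $s_r^2+(1+\nu)t_r^2<\nu^2<\Theta(\bar\delta)^2$, and again $\Gamma>0$.

(b) Write $\Theta=\Theta(\delta)$ and $\gamma=(1+\delta^2)/(1+\Theta^2)$, and let $n=r+N$ with $N\ge\Theta r$. Define
$$B=\gamma\begin{pmatrix}-1&-\Theta\\-\Theta&1\end{pmatrix},\qquad f_0=\begin{pmatrix}\sqrt{\delta L}\\\sqrt{\delta\ell}\end{pmatrix},\qquad g_0=\begin{pmatrix}-\sqrt{\delta\ell}\\\sqrt{\delta L}\end{pmatrix}.$$
The matrix $B+f_0f_0^\top$ has trace $2\delta$ and determinant $\gamma[1+\delta^2-\gamma(1+\Theta^2)]=0$. Since $f_0f_0^\top+g_0g_0^\top=2\delta I$, we get $-f_0f_0^\top\preceq B\preceq g_0g_0^\top$.

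Let $C$ be the $n\times2$ matrix whose columns are $r^{-1/2}$ times the indicator vectors of $\{i\le r\}$ and $\{i>r\}$. Put
$$D=(1+\delta^2)I_r\oplus(1-\delta^2)I_N,\qquad G=D+CBC^\top,\qquad f=Cf_0,\qquad g=Cg_0.$$
Then $f_i^2=(d_i-\ell)/r$ and $g_i^2=(L-d_i)/r$, so (3.17) holds with $k=r$. With $\zeta_1=\sum_{i\le r}x_i$ and $\zeta_2=\sum_{i>r}x_i$,
$$G[x]=(1+\delta^2)\Big(\sum_{i\le r}x_i^2-\frac{\zeta_1^2}r\Big)+(1-\delta^2)\sum_{i>r}x_i^2+\frac\gamma r(\Theta\zeta_1-\zeta_2)^2\ge0.$$

Let $X$ have $r$ singular values equal to $1$ and $N$ equal to $\Theta r/N$. Then $s_r=\Theta$ and $t_r=\Theta\sqrt{r/N}$. At $x=\sigma$, the first and last terms of $G[x]$ vanish. Lemma 3.4 thus gives an operator $\mathcal A_0$ with $\delta_r(\mathcal A_0)\le\delta$ and $\|\mathcal A_0(X)\|_2\le t_r\|X\|_F$.

Finally, carry out this construction with a parameter $\delta'<\delta$ satisfying $\Theta(\delta')<\Theta(\delta)+\eta$, and set
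$$\mathcal A(Z)=\mathcal A_0(Z)-\frac{\langle X,Z\rangle}{\|X\|_F^2}\mathcal A_0(X).$$
Then $\mathcal A(X)=0$ and $\|\mathcal A-\mathcal A_0\|_{op}\le t_r\to0$ as $N\to\infty$. For large $N$, both $\delta_r(\mathcal A)\le\delta$ and $t_r+s_r<\Theta(\delta)+\eta$ hold. $\square$

**Proof of the corollary 2.6.** We have $\hat{\mathcal A}(X)-\hat y=\mathcal E(X)-z$. By convexity,
$$\|\mathcal E(X)\|_2\le\|\mathcal E\|_{op}^{(k)}\|X\|_{(k)}\le\epsilon\sqrt{1+\delta}\,\|X\|_{(k)}.$$
Since $\|y\|_2^2\ge\mu_k(X,\delta)$, the constant (2.12) is sufficient.

Conversely, take a minimizer $\mathcal A$ in (2.6). Append the measurements $\omega(Z-\langle X,Z\rangle X/\|X\|_F^2)$, and increase $\omega$ from zero until $\|\mathcal A\|_{op}^{(k)}=\sqrt{1+\delta}$. This preserves (1.3) and $\|\mathcal A(X)\|_2$.

By duality, there is a matrix $Y$ with $\langle Y,X\rangle=\|X\|_{(k)}$ and $|\langle Y,Z\rangle|\le\|Z\|_F$ whenever $\operatorname{rank}Z\le k$. For a unit vector $e$, set
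$$\mathcal E(Z)=\epsilon\sqrt{1+\delta}\,\langle Y,Z\rangle e,\qquad z=-\epsilon_y\|y\|_2e.$$
These perturbations are allowed. The residual at $X$ has norm $\epsilon\sqrt{1+\delta}\,\|X\|_{(k)}+\epsilon_y\|y\|_2$, while $\|y\|_2^2=\mu_k(X,\delta)$. So no smaller constant works, and no finite one works if $\mu_k(X,\delta)=0$. $\square$

## 4 Conclusion

For every real matrix and every order $k\ge2$, we have determined how small its image under a restricted isometry can be, up to a factor $\frac{k+1}{k-1}$ in the RIC. For the completely perturbed model, the tail threshold $1/\kappa$ can be raised to $1/(\kappa-\kappa^{-1})$ as the rank grows. Beyond that value, no total noise proportional to $\|y\|_2$ is valid for all matrices and operators. We do not claim that the factor $\frac{k+1}{k-1}$ is optimal, and the exact value of $\mu_k$ at a fixed order remains open.
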